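# Can a Network That Only Ranks Partial Correlations Replace Sparsity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an $N$-dimensional covariance matrix from $T$ independent Gaussian observations when an auxiliary network ranks the partial correlations of each variable. Neither sparsity nor a common ordering of the variables is assumed. We require the entrywise absolute values of the covariance matrix and of its inverse to have bounded operator norm, which holds for every model with nonnegative partial correlations and spectrum bounded above and below. Suppose that $T$ exceeds a fixed power of $\log N$ and that the ranking is exact. Then both matrices can be estimated in operator norm at rate $T^{-1/3}$, and the minimum variance portfolio can be learned with relative excess variance $T^{-2/3}$, up to logarithmic factors. For the operator norm of the entrywise absolute error the rate is $T^{-1/4}$, and this result tolerates small ranking errors. When $N\ge T$, all three rates are minimax up to logarithms, and without the ranking no estimator is uniformly consistent. The estimators are not computationally efficient.

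**Keywords:** Auxiliary network; precision matrix; order restrictions; minimax rate.

**JEL Classification:** C13, C58, G11

## 1 Introduction

Let $\boldsymbol X_1,\dots,\boldsymbol X_T$ be observations of an $N$-dimensional vector with covariance matrix $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. When $N$ exceeds $T$, neither matrix can be estimated in operator norm without further information. The usual remedy is to assume that each row is dominated by a few entries.

Ge, Li, Linton, Liu and Su (2024) observe that weighted networks, such as news co-mentions, suggest an order of importance among the neighbours of each firm. They record these orders in a Relative Importance Matrix and use it to keep the largest correlations in each row. A co-mention, however, may be better read as evidence of a direct link, and direct links are measured by partial correlations. We therefore ask what such a matrix is worth if it ranks partial correlations. In particular, can it take the place of sparsity?

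For a large class of Gaussian models it can. The class includes all models with nonnegative partial correlations and spectrum bounded above and below. If $N\ge T$, the minimax operator norm risk over these models is of constant order, even when the conditional independence graph is known. An exact ranking lowers it to $T^{-1/3}$ up to logarithms, provided $T$ exceeds a fixed power of $\log N$. The order may differ in every row.

The difficulty is that the ranking constrains $\Omega$, whereas sample moments measure $\Sigma$. Accuracy in each row is not enough. Partial correlations all equal to $1/(2N)$ move each row by $O(N^{-1/2})$ in Euclidean norm, yet they move the matrix by about $1/2$ in operator norm. Debiasing would remove the difficulty, but it needs an initial estimator that is already accurate.

We construct one by continuation through a family of norms. In the weakest norm every guess is accurate, and the strongest dominates the operator norm. Each stage moves to a stronger norm without increasing the error. The argument rests on a spectral inequality for graphs with ordered edges (Lemma 1).

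**Literature Review:** Operator norm guarantees for $N\gg T$ typically rely on decay or sparsity. Bickel and Levina (2008) and Hu and Negahban (2017) assume decay along a common ordering, and Bien (2019) assumes bandedness along a known graph. Ge et al. (2024) assume decay along row-specific orders. Cai, Liu and Zhou (2016) find optimal rates for precision matrices with rows in weak $\ell_q$ balls, $q<1$. Rows in our class can have $\ell_1$ norm of order $\sqrt N$.

The closest work without sparsity is Soloff, Guntuboyina and Jordan (2020). Under nonnegative partial correlations, they prove that maximum likelihood is consistent in a Stein loss that averages over eigenvalues, and that its top eigenvalue can be badly biased. Agrawal, Roy and Uhler (2022) apply this model to portfolios. Malioutov, Corum and Çetin (2016) impose monotonicity on covariances along a common ordering. Chatterjee, Guntuboyina and Sen (2018) and Deng and Zhang (2020) estimate directly observed monotone arrays under entrywise losses.

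We borrow several ideas. Our correction step is a version of the debiasing of Janková and van de Geer (2015), and our selection step follows Yatracos (1985). Averages over order intervals appear in Deng and Zhang (2020), confidence bands from one-sided averages in Dümbgen (2003), and reweighting in Freund and Schapire (1997). Lemma 1 combines increasing walks, studied by Graham and Kleitman (1973) and Bucić et al. (2020), with a variational bound in the style of Donsker and Varadhan (1975).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Absolute values, maxima and inequalities of matrices are entrywise. The *absolute norm* is $\|X\|_a=\|\,|X|\,\|\ge\|X\|$. The vector of ones is $\mathbf 1$, and $\ell=\log(NT)$. The letters $A$ and $a$ denote large and small positive constants that depend only on the bound $M$ below and may change from line to line.

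## 2 Model Setup

### 2.1 Ranked Partial Correlations

Write
$$\Omega=D(I-P)D,\qquad \Psi=D+P,$$
where $D=\operatorname{diag}(\sqrt{\omega_{ii}})$ and $P=[\rho_{ij}]$ is the matrix of partial correlations, with zero diagonal. Each of $\Sigma,\Omega,\Psi$ determines the others. Matrices carrying the same accent belong to the same model.

A *ranking* $C$ gives, for each $i$, a total order on the other variables. A symmetric matrix $X$ is *monotone* if $x_{ij}\le x_{il}$ whenever $i$ ranks $j$ below $l$. Its diagonal is unrestricted. The ranking concerns signed values, so for nonnegative entries it is a ranking of magnitudes, as in Ge et al. (2024).

For $M\ge2$ and $0\le\nu\le1$, consider the class of positive definite matrices
$$\mathcal U=\mathcal U_C(M,\nu)=\big\{\Sigma:\ \|\Sigma\|_a\le M,\ \ \|\Omega\|_a\le M,\ \ \|\Psi-X\|_a\le\nu\text{ for some monotone }X\big\}.$$

The first two conditions hold if $P\ge0$ and the eigenvalues of $\Sigma$ lie in $[2/M,M]$, since then $\Sigma\ge0$ and $|\Omega|=2D^2-\Omega$. By a Neumann series, they also hold for suitable $M$ if $\|P\|_a$ is bounded away from one from below and $D$ is bounded above and below. These are the uniformly walk-summable models (Malioutov, Johnson and Willsky, 2006), in which signs are arbitrary.

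The parameter $\nu$ measures the error of the network, and $\nu=0$ means that the ranking is exact. For example, the third condition holds if the network weights are an unknown strictly increasing function of $\rho_{ij}+e_{ij}$, where $[e_{ij}]$ is symmetric with absolute norm at most $\nu$.

### 2.2 Network Guided Continuation

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_a$. For $s>0$ define
$$\|X\|_{(s)}=\min\{\|E\|_a+\|L\|_*/s:\ X=E+L\}.\tag{1}$$
This is an analogue, for the absolute norm, of the average of the $s$ largest singular values. It equals $\|X\|_a$ for $s\le1$, and it is at most $(N/s)\|X\|_a$.

Split the sample into $\lceil60\ell\rceil$ batches of equal size $T_0$, discarding any remainder. Every step uses a new batch, whose second moment matrix is denoted by $S$. Start from the identity matrix with $s\approx NT$, and alternate two steps.

1. **Selection.** Cover the members of $\mathcal U$ that are close to the current estimate in $\|\cdot\|_{(s)}$ by a finite net. Choose a point $\tilde\Sigma$ of the net by minimum distance.
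2. **Correction.** Let $J$ be the derivative of $\Psi\mapsto\Omega$ at $\tilde\Psi$. Form
$$Y=\tilde\Psi+J^{-1}\big(\tilde\Omega-\tilde\Omega S\tilde\Omega\big),\tag{2}$$
and fit a member of $\mathcal U$ to $Y$ in a seminorm built from the ranking. Then halve $s$.

Selection reaches a much stronger norm but enlarges the error by a logarithmic factor. Correction removes this factor, because its bias is quadratic. Once $s=1$, correction is repeated on its own. For exact rankings, a final pooling stage improves the operator norm error. Sections A.3 and A.4 specify the steps fully.

### 2.3 Observable Factors

Suppose that returns follow a linear model with an intercept, $K_0$ observed factors, and i.i.d. $N(0,\Sigma_u)$ errors independent of the factors. Expressing the residuals in an orthonormal basis of the orthogonal complement of the regressors gives at least $T-K_0-1$ i.i.d. $N(0,\Sigma_u)$ vectors. Theorems 1 and 2 then apply to $\Sigma_u$.

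## 3 Main Results

### 3.1 Theoretical Results

**Assumption 1.** *(a) The observations are i.i.d. $N(0,\Sigma)$, and $N,T\ge4$. (b) $T\ge A_0\ell^{44}$ and $\nu\le\ell^{-8}/A_0$, for a sufficiently large constant $A_0$ depending only on $M$.*

**Remark:** Part (b) allows $N$ to grow exponentially in a power of $T$. We have not optimized the exponents of $\ell$. The estimators use $C$, $M$ and $\nu$. They take values in $\mathcal U$, so they are positive definite.

**Theorem 1.** *Under Assumption 1, for every ranking $C$ there is an estimator such that, for all $\Sigma\in\mathcal U_C(M,\nu)$,*
$$\Pr\Big(\|\hat\Sigma-\Sigma\|_a+\|\hat\Omega-\Omega\|_a>A\big(\ell^3T^{-1/4}+\ell^2\nu\big)\Big)\le\frac{A}{NT}.$$

**Remark:** This bound gives no credit for cancellation between errors. The operator norm does, and it admits a faster rate.

**Theorem 2.** *Let Assumption 1 hold with $\nu=0$. For every ranking $C$ there are statistics $\Psi^-,\Psi^+$ and an estimator $\hat\Sigma$ such that, for all $\Sigma\in\mathcal U_C(M,0)$, the following hold with probability at least $1-A/(NT)$:*

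*(i) $\Psi^-\le\Psi\le\Psi^+$ and $\|\Psi^+-\Psi^-\|\le A\ell^5T^{-1/4}$;*

*(ii) $\|\hat\Sigma-\Sigma\|+\|\hat\Omega-\Omega\|\le A\ell^3T^{-1/3}$.*

**Remark:** Part (i) gives simultaneous confidence intervals for all partial correlations. Since $\mathcal U$ is bounded, Theorem 1 and part (ii) also hold in expectation.

**Theorem 3.** *Let Assumption 1(a) hold with $N\ge T$, and let $0\le\nu\le1$. Then*
$$\inf\sup \mathbb E\|\hat\Omega-\Omega\|\ge a(T^{-1/3}+\nu),\qquad \inf\sup \mathbb E\|\hat\Omega-\Omega\|_a\ge a(T^{-1/4}+\nu).$$
*The supremum is over rankings $C$ and over $\Sigma\in\mathcal U_C(M,\nu)$ with $P\ge0$. The infimum is over functions of the sample, $C$ and the support of $P$. If $C$ is withheld, both risks are at least $a$. The same bounds hold for $\Sigma$.*

**Remark:** Theorem 1 is thus optimal up to logarithms in both $T$ and $\nu$, and Theorem 2(ii) is optimal up to logarithms in $T$. The gain comes from the order of the links, since their locations and signs alone do not give consistency.

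### 3.2 Global Minimum Variance Portfolios

The minimum variance portfolio for $\Sigma$ is $w_*=\Omega\mathbf 1/\mathbf 1^\top\Omega\mathbf 1$. For weights $w$ that sum to one, define the relative excess variance
$$\mathcal R(w)=\frac{w^\top\Sigma w}{w_*^\top\Sigma w_*}-1 .$$

**Corollary 1.** *Under the conditions of Theorem 2, the plug-in portfolio satisfies $\mathbb E\mathcal R(\hat w)\le A\ell^6T^{-2/3}$. In the setting of Theorem 3 with $\nu=0$, the minimax value of $\mathbb E\mathcal R(\hat w)$ is at least $aT^{-2/3}$, and it is at least $a$ if $C$ is withheld.*

The corollary concerns covariance matrices in $\mathcal U$, so it does not cover returns with pervasive factors.

## 4 Conclusion

For Gaussian models whose covariance and precision matrices have bounded absolute norm, an accurate ranking of partial correlations can replace sparsity. A sample size polylogarithmic in $N$ then suffices for any fixed accuracy in operator norm.

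These are statements about statistical possibility. The estimators search exponentially large sets, and the logarithmic factors are large. Efficient computation, serial dependence and the exact operator norm rate for $\nu>0$ remain open.

# Appendix

## A Proofs

"With high probability" means with probability at least $1-(NT)^{-2}$, conditionally on earlier batches. We use $O(\ell)$ such events, so the total failure probability is at most $A/(NT)$.

### A.1 Preliminaries

**Norms.** Each of $\|\cdot\|_a$, $\|\cdot\|_*$, $\|\cdot\|_{(s)}$ and $\|\cdot\|_F$ is a nondecreasing function of $|X|$. Multiplication by $U$ on either side enlarges each by at most the factor $\|U\|_a$. From $\|X\|_a\le\|X\|_F\le\sqrt N\|X\|_a$ and duality,
$$\|X\|_a\le\|X\|_*\le N\|X\|_a,\qquad \|X\|_F^2\le\|X\|_a\|X\|_* .$$
Duality also gives
$$\|X\|_{(s)}=\max_{W\in\mathcal B_s}\langle W,X\rangle,\qquad \mathcal B_s=\{W:\|W\|_*\le1,\ \|W\|_a\le1/s\}.$$

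In (1) we may take $|E|,|L|\le|X|$, by clipping each entry of $E$ to lie between zero and the entry of $X$. Suppose that $\|X_j\|_a\le A$ and $\|X_j\|_{(s')}\le\delta$ for $j=1,2$. Writing $X_1X_2=E_1E_2+(E_1L_2+L_1X_2)$ gives
$$\|X_1X_2\|_{(s)}\le\delta^2+2A\delta s'/s.\tag{3}$$

**Changes of parameter.** On $\mathcal U$, the matrices $\Sigma,\Omega,P,D,D^{-1}$ have bounded absolute norm, and $\|\Psi\|_a\le2M^2$. The maps between $\Sigma$, $\Omega$ and $\Psi$ are $A$-Lipschitz in the operator norm and in every $\|\cdot\|_{(s)}$. To see this, telescope the products $D(I-P)D$ and $D^{-1}\Omega D^{-1}$, and use
$$\Sigma-\Sigma'=\Sigma(\Omega'-\Omega)\Sigma',\qquad D-D'=(D+D')^{-1}\operatorname{diag}(\Omega-\Omega').$$

**The statistic $Y$.** If $X_d$ and $X_o$ are the diagonal and off-diagonal parts of $X$, then
$$J(X)=X_d(I-\tilde P)\tilde D+\tilde D(I-\tilde P)X_d-\tilde DX_o\tilde D .$$
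The diagonal of $J(X)$ is $2\tilde DX_d$. This determines $X_d$, and then $X_o$. Hence $J^{-1}$ and its adjoint consist of a bounded number of sums, diagonal extractions and multiplications by matrices of bounded absolute norm. Both are therefore bounded in all the norms above.

Put $X=\Psi-\tilde\Psi$ and $\Delta=\Omega-\tilde\Omega$. Since $\tilde\Omega-\tilde\Omega\Sigma\tilde\Omega=\Delta-\Delta\Sigma\Delta$, we have $Y=\Psi+Q+\xi$ with
$$Q=J^{-1}\big(\Delta-J(X)-\Delta\Sigma\Delta\big),\qquad \xi=-J^{-1}\big(\tilde\Omega(S-\Sigma)\tilde\Omega\big).$$
Every term of $\Delta-J(X)$ has at least two factors from $\{X_d,X_o\}$. By (3),
$$\|Q\|_a\le A\|X\|_a^2,\qquad \|Q\|_{(s)}\le A\big(\|X\|_{(s')}^2+\|X\|_{(s')}\,s'/s\big).\tag{4}$$

For fixed $W$ and $x>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\Big(|\langle W,S-\Sigma\rangle|>A\|W\|_F\sqrt{x/T_0}+A\|W\|_a\,x/T_0\Big)\le2e^{-x}.\tag{5}$$
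By the bounds on the adjoint of $J^{-1}$, (5) also holds with $\xi$ in place of $S-\Sigma$.

**Bins.** Let $B=3M^2$, and let $k$ be an integer with $\ell\le k\le T$. Cut $[-B,B]$ into $2k+1$ intervals, called bins, with endpoints $\pm Be^{-b\ell/k}$, $0\le b\le k$. The bin containing $x$ has length at most $(2\ell/k)|x|+2B/(NT)$. So if $\|X\|_a\le B$, the matrix of bin lengths of the entries of $X$ has norm at most $A\ell/k$.

### A.2 Order Intervals

Let $\mathcal E$ be the set of unordered pairs $ij$, including the loops $ii$. Let $\preceq$ be the reflexive and transitive relation generated by $ij\preceq il$ whenever $i$ ranks $j$ below $l$. A loop is comparable only with itself. Monotone matrices are nondecreasing along $\preceq$.

An *interval* is a set $[e,f]=\{g:e\preceq g\preceq f\}$. For $F\subseteq\mathcal E$, let $\mathbb I_F$ be its symmetric indicator matrix, and let $\lambda(F)=\|\mathbb I_F\|\le\sqrt{2|F|}$.

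**Lemma 1.** *Every nonempty $F\subseteq\mathcal E$ satisfies $\lambda(F)\le9\ell\lambda_*$, where $\lambda_*=\max_{e,f\in F}\lambda(F\cap[e,f])$.*

*Proof.* Loops add at most $1\le\lambda_*$ to $\lambda(F)$. So it suffices to prove $\lambda(F)\le8\lambda_*\log N$ when $F$ has no loops.

List $F$ as $e_1,\dots,e_m$ so that strictly smaller pairs come first. Pairs that share a vertex are comparable. Hence $e_p\preceq e_q$ whenever $p\le q$ and the two pairs share a vertex. Put $x=1/(2\lambda_*)$ and
$$z=\exp(x\mathbb I_{e_1})\cdots\exp(x\mathbb I_{e_m})\mathbf 1 .$$

Expanding the exponentials writes $z_i$ as a sum over walks from $i$ with nondecreasing edge indices. A walk of length $p$ has weight at most $x^p$. If its first edge is $e$ and its last is $f$, it stays in $F\cap[e,f]$, a graph with at most $\sqrt N\lambda_*^p$ walks of length $p$ from $i$. There are at most $N^3/2$ choices of $(e,f)$. Summing over $p$ gives $z_i\le N^4$.

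The vector $z$ is also obtained by starting at $\mathbf 1$ and running $\dot z=\mathbb I_ez$ for time $x$, for $e=e_m,\dots,e_1$ in turn. Let $u\ge0$ be a unit top eigenvector of $\mathbb I_F$. While $e=ij$ is active,
$$\frac{d}{dt}\sum_l u_l^2\log z_l=u_i^2\frac{z_j}{z_i}+u_j^2\frac{z_i}{z_j}\ge2u_iu_j .$$
Integrating gives $x\lambda(F)\le\sum_lu_l^2\log z_l\le4\log N$. □

**Lemma 2.** *Let $F\subseteq\mathcal E$. For each function $\phi$ below, the matrix equal to $1/\phi$ on $F$ and zero elsewhere has norm at most $A\ell^2$.*

*(a) $\phi(e)^2$ is the size of the piece containing $e$, in a suitable partition of $F$ whose pieces each lie in an interval with endpoints in $F$.*

*(b) $\phi(e)^2=|\{f\in F:f\succeq e\}|$.*

*(c) $\phi(e)=\max_{f\in F}\lambda(F\cap[e,f])$.*

*Parts (b) and (c) also hold with the order reversed.*

*Proof.* For (a), repeatedly remove a largest set of the form $F'\cap[e,f]$ with $e,f\in F'$, where $F'$ is what remains of $F$. The sizes of the pieces are nonincreasing.

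Let $F_v=\{e\in F:\phi(e)\le v\}$. In all three cases, $\lambda(F_v\cap[e,f])\le\sqrt2\,v$ for $e,f\in F_v$. For (b) and (c) this is immediate. For (a), $F_v$ is what remains when the piece size first falls to $v^2$ or below. Lemma 1 then gives $\lambda(F_v)\le A\ell v$.

Since $1\le\phi\le N$, the matrix is entrywise at most $\sum_{b=0}^{\lceil\log_2N\rceil}2^{1-b}\mathbb I_{F_{2^b}}$. Each summand has norm at most $A\ell$. □

**Lemma 3.** *For $s>0$ and $\ell\le k\le T$, there is a seminorm $p_{s,k}\le\|\cdot\|_{(s)}$, not depending on the sample, with the following properties. Here $\kappa=Ak\ell^2$.*

*(a) For all $\Sigma,\Sigma'\in\mathcal U$,*
$$\|\Psi-\Psi'\|_{(s)}\le A\ell^2\big(p_{s,k}(\Psi-\Psi')+\nu\big)+A\ell/k .$$

*(b) With high probability, $p_{s,k}(\xi)\le A(\kappa\sqrt{\ell/T_0}+\kappa^2\ell/T_0)$. If $g$ has i.i.d. standard normal entries, then $\mathbb Ep_{s,k}(g)\le A\kappa\sqrt\ell$.*

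*Proof.* A *template* of size $n\le N^2$ is a list of intervals $I_1,\dots,I_n$ and positive numbers $\theta_1,\dots,\theta_n$, each a difference of two bin endpoints. There are at most $e^{An\ell}$ templates of size $n$.

For each template, choose a symmetric $W\ge0$ that maximizes $\langle W,\max_r\theta_r\mathbb I_{I_r}\rangle$ subject to
$$W=0\text{ outside }\textstyle\bigcup_rI_r,\qquad W\in\mathcal B_s,\qquad \|W\|_F\le\kappa/\sqrt n,\qquad \|W\|_a\le\kappa^2/n.\tag{6}$$
Let $p_{s,k}(X)$ be the maximum of $|\langle W,X\rangle|$ over the chosen matrices. The first claim of (b) follows from (5) with $x=An\ell$ and a union bound. The second follows in the same way from Gaussian tails.

For (a), recall that $p_{s,k}\le\|\cdot\|_{(s)}\le\|\cdot\|_a$. It is therefore enough to prove the bound without $\nu$ for monotone $X,X'$ of absolute norm at most $B$.

Let $\Theta_e$ be the positive part of the lower endpoint of the bin of $x_e$ minus the upper endpoint of the bin of $x'_e$. Then $0\le\Theta\le(X-X')_+$ and $\|(X-X')_+-\Theta\|_a\le A\ell/k$. By symmetry between $X$ and $X'$, it remains to show
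$$\|\Theta\|_{(s)}\le A\ell^2p_{s,k}(X-X')+A/T.\tag{7}$$

*Flattening.* Take a symmetric $W\ge0$ in $\mathcal B_s$ that vanishes wherever $\Theta$ does and attains $\|\Theta\|_{(s)}$. Its entries are at most one, and those below $1/(N^2T)$ contribute at most $A/T$. If there are no others, (7) holds. Otherwise, grouping the others dyadically gives $w>0$ and $F$ such that $w\mathbb I_F\le W$ and
$$\|\Theta\|_{(s)}\le A\ell\,\langle w\mathbb I_F,\Theta\rangle+A/T .$$

*Partitioning.* Split $F$ into parts according to the pair of bins containing $(x_e,x'_e)$. Both bins move monotonically along each row, so each vertex meets at most $4k+2$ parts.

Partition each part into pieces $Z$ by Lemma 2(a), and put $\Phi=\sum_Z\mathbb I_Z/\sqrt{|Z|}$. A part contributes to $u^\top\Phi u$ at most $A\ell^2$ times the sum of $u_i^2$ over its vertices. Thus $\|\Phi\|\le\kappa/2$, which fixes the constant in $\kappa$.

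Each piece $Z$ lies in an interval $I_Z$ whose endpoints belong to the same part. By monotonicity, $\Theta$ equals a constant $\theta_Z>0$ on all of $I_Z$.

*Choosing the template.* Group the pieces dyadically by size. Some group, consisting of $n$ pieces with $m\le|Z|<2m$, carries at least a fraction $1/(A\ell)$ of $\langle w\mathbb I_F,\Theta\rangle$. Let $W'$ equal $w$ on these pieces and zero elsewhere. Then $W'\in\mathcal B_s$, and
$$wn\sqrt m\le\langle W',\Phi\rangle\le\kappa/2 .$$
It follows that
$$\|W'\|_F\le2w\sqrt{mn}\le\kappa/\sqrt n,\qquad \|W'\|_a\le w\sqrt{2m}\,\|\Phi\|\le\kappa^2/n .$$
So $W'$ satisfies (6) for the template $(I_Z,\theta_Z)$ of this group. The matrix $W''$ chosen for that template obeys
$$\langle W'',X-X'\rangle\ge\langle W'',\Theta\rangle\ge\langle W',\Theta\rangle,$$
which proves (7). □

### A.3 Proof of Theorem 1

Set $\epsilon=a_0\ell^{-6}$. The constants $A$ in this proof do not depend on $a_0$. We choose $a_0$ small first, and then $A_0$ large. In particular, $\nu\le\epsilon$.

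**Selection.** Suppose that $s\ge1$ and that the current estimate satisfies $\|\hat\Psi-\Psi\|_{(s)}\le\epsilon$. Let
$$\mathcal V=\{\Sigma'\in\mathcal U:\|\Psi'-\hat\Psi\|_{(s)}\le\epsilon\}.$$
Each member can be written as $\Psi'=\hat\Psi+E'+L'$, with $\|E'\|_a\le\epsilon$ and $\|L'\|_F^2\le\|L'\|_a\|L'\|_*\le As\epsilon$.

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986). For any seminorm $p$ on a Euclidean space, it covers the ball of radius $r$ by $\exp\{A(r\,\mathbb Ep(g)/\epsilon)^2\}$ translates of $\{p\le\epsilon\}$. Take $p=p_{1,k}$ with $k=\lceil\ell/\epsilon\rceil$. By Lemma 3(b), the matrices $L'$ are covered by $e^h$ translates, where $h=As\ell^7/\epsilon^3$.

If $L'$ and $L''$ lie in the same translate, then $p(\Psi'-\Psi'')\le4\epsilon$. Lemma 3(a) then gives $\|\Sigma'-\Sigma''\|_a\le A\ell^2\epsilon$. Hence $\mathcal V$ has a net $\mathcal N\subseteq\mathcal V$ of at most $e^h$ points with radius $A\ell^2\epsilon$ in absolute norm.

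For each pair in $\mathcal N$, choose $W\in\mathcal B_{\epsilon s}$ attaining $\|\Sigma'-\Sigma''\|_{(\epsilon s)}$. Let $\tilde\Sigma\in\mathcal N$ minimize $\max_W|\langle W,\Sigma'-S\rangle|$. Each $W$ has $\|W\|_F^2\le\|W\|_a\le1/(\epsilon s)$. For $x=2h+3\ell$, Assumption 1(b) gives
$$\frac{x}{\epsilon sT_0}\le\frac{A\ell^8}{\epsilon^4T}\le\epsilon^2 .$$
By (5), $\max_W|\langle W,S-\Sigma\rangle|\le A\epsilon$ with high probability. If $\Sigma^\circ$ is the net point nearest to $\Sigma$, then
$$\|\tilde\Sigma-\Sigma^\circ\|_{(\epsilon s)}\le2\max_W|\langle W,\Sigma^\circ-S\rangle|\le A\ell^2\epsilon .$$
Therefore
$$\|\tilde\Psi-\Psi\|_{(\epsilon s)}\le A\ell^2\epsilon.\tag{8}$$

**Correction at level $t$.** Given $\tilde\Sigma\in\mathcal U$, form $Y$ as in (2). Let $\hat\Sigma\in\mathcal U$ minimize $p_{t,k}(\Psi'-Y)$, with $k=\lceil T^{1/4}/\ell^2\rceil$. Then
$$p_{t,k}(\hat\Psi-\Psi)\le2\|Q\|_{(t)}+2p_{t,k}(\xi).$$
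By Lemma 3(b), $p_{t,k}(\xi)\le A\ell T^{-1/4}$ with high probability. Lemma 3(a) yields
$$\|\hat\Psi-\Psi\|_{(t)}\le A\ell^2\|Q\|_{(t)}+\eta,\qquad \eta=A(\ell^3T^{-1/4}+\ell^2\nu).\tag{9}$$
Assumption 1(b) gives $\eta\le\epsilon/2$.

**Continuation.** By (8) and (4), $\|Q\|_{(s/2)}\le A\ell^4\epsilon^2$. Selection followed by correction at level $s/2$ therefore gives
$$\|\hat\Psi-\Psi\|_{(s/2)}\le A\ell^6\epsilon^2+\eta\le\epsilon,$$
provided $a_0$ is small. The hypothesis of the selection step now holds with $s$ halved.

Initially take $\hat\Sigma=I$, and let $s$ be the least power of two that is at least $NT$. The hypothesis holds because $\|\hat\Psi-\Psi\|_{(s)}\le A/T$. After $\lceil\log_2NT\rceil$ stages, $s=1$ and $\|\hat\Psi-\Psi\|_a\le\epsilon$.

Now repeat correction at level one, each time starting from the latest estimate. By (4) and (9), an error $\delta\le\epsilon$ becomes at most $A\ell^2\delta^2+\eta\le\delta/2+\eta\le\epsilon$. After $\lceil\log_2T\rceil$ repetitions it is at most $3\eta$. The Lipschitz bounds of Section A.1 transfer this to $\Sigma$ and $\Omega$. □

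### A.4 Proof of Theorem 2

Fix $\tilde\Sigma$ to be the estimator of Theorem 1, and condition on its error bound. New batches give independent copies of $Y=\Psi+Q+\xi$ with a common $Q$. By (4), $\|Q\|_a\le A\ell^6T^{-1/2}$. The matrix $\Psi$ is now monotone.

**Step 1: confidence intervals.** For a nonempty interval $F$, let $u\ge0$ be a unit top eigenvector of $\mathbb I_F$. Let $W_F$ have entries $u_iu_j/\lambda(F)$ on $F$ and zero elsewhere. These entries sum to one, and the $F$-, $a$- and $*$-norms of $W_F$ are at most $1/\lambda(F)$. There are at most $N^4$ intervals. By (5), with high probability all of them satisfy
$$|\langle W_F,Y-\Psi\rangle|\le\sigma/\lambda(F),\qquad \sigma=A\ell^6T^{-1/2}.$$
Define
$$\psi_e^+=\min_{f\succeq e}\Big\{\langle W_{[e,f]},Y\rangle+\frac{\sigma}{\lambda([e,f])}\Big\},\qquad \psi_e^-=\max_{f\preceq e}\Big\{\langle W_{[f,e]},Y\rangle-\frac{\sigma}{\lambda([f,e])}\Big\}.$$
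Monotonicity gives $\Psi^-\le\Psi\le\Psi^+$.

Split $\mathcal E$ into $2k+1$ classes according to the bin of $\psi_e$. An interval with both endpoints in a class lies inside that class. So $\psi_e^+-\psi_e$ is at most the bin length plus $2\sigma/\phi(e)$, where $\phi$ is the function of Lemma 2(c) for the class of $e$. The same argument applies to $\psi_e^-$. Hence
$$\|\Psi^+-\Psi^-\|\le A\ell/k+A\sigma k\ell^2 .$$
Taking $k=\lceil T^{1/4}/\ell^3\rceil$ proves (i).

**Step 2: an observable bound on the bias.** The statistic $G=\max(|\Psi^+-\tilde\Psi|,|\Psi^--\tilde\Psi|)$ satisfies $|\Psi-\tilde\Psi|\le G$ and $\|G\|\le A\ell^5T^{-1/4}$. If the latter bound fails, the procedure simply returns $\tilde\Sigma$.

Bounding each factor in the expansion of $\Delta$ entrywise gives an observable $G_1\ge|\Delta|$ with $\|G_1\|\le A\|G\|\le1/(2M)$. The Neumann series then gives
$$|\Sigma|\le\sum_{j\ge0}(|\tilde\Sigma|G_1)^j|\tilde\Sigma|,$$
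and the right side is observable with norm at most $2M$. Substituting these bounds into the formula for $Q$ produces an observable symmetric $H\ge|Q|$ with $\|H\|\le A\|G\|^2$.

Add $1/(NT)$ to every entry of $H$. Then $\|H\|\le A\ell^{10}T^{-1/2}\le A\ell^3T^{-1/3}$. Split $\mathcal E$ into at most $A\ell$ *layers*, on each of which $H$ varies by at most a factor of two.

**Step 3: averaging kernels.** Let $k=\lceil T^{1/3}/\ell\rceil$. A stochastic matrix $K$ indexed by $\mathcal E$ acts on symmetric matrices by $(KX)_e=\sum_fK_{ef}x_f$. Let $\Phi_K$ be the symmetric matrix with entries $(\sum_fK_{ef}^2)^{1/2}$.

Call a pair $(K^+,K^-)$ *admissible* if:

- $K^+_{ef}>0$ only when $f\succeq e$, and $K^-_{ef}>0$ only when $f\preceq e$;
- both kernels move only within layers;
- both satisfy
$$\|\Phi_K\|\le A_1k\ell^3,\qquad \Big\|\sum_f(K\mathbb I_f)^2\Big\|\le A_1k\ell^5,\tag{10}$$
for a large constant $A_1$.

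Admissible pairs form a compact convex set.

Given a symmetric $X$ with $\|X\|_a\le B$, split $\mathcal E$ by layer and by the bin of $x_e$ into at most $Ak\ell$ classes. Let $K^+$ average uniformly over the pairs $f\succeq e$ in the class of $e$, and define $K^-$ in the same way with $f\preceq e$.

By Lemma 2(b), the restriction $\Phi_F$ of $\Phi_K$ to a class $F$ has norm at most $A\ell^2$. Cauchy–Schwarz gives $0\le\sum_{f\in F}(K\mathbb I_f)^2\le\Phi_F^2$ entrywise. Summing over classes proves (10). The averages stay within bins, so $\|(K^+-K^-)X\|_a\le A\ell/k$.

For a fixed unit vector $u$, the quantity $u^\top[(K^+-K^-)X]u$ is bilinear in the pair and in $X$. The minimax theorem thus provides an admissible pair, depending on $u$ but not on $X$, such that
$$u^\top[(K^+-K^-)X]u\le A\ell/k\quad\text{for all symmetric }X\text{ with }\|X\|_a\le B.\tag{11}$$

**Step 4: noise.** We use Theorem A.1 of Chen, Gittens and Tropp (2012), together with symmetrization. For independent centred symmetric $N\times N$ matrices $Z_t$ and $q\ge2\log N$, it gives
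$$\Big(\mathbb E\Big\|\sum_tZ_t\Big\|^q\Big)^{1/q}\le A\sqrt q\,\Big\|\sum_t\mathbb EZ_t^2\Big\|^{1/2}+Aq\big(\mathbb E\max_t\|Z_t\|^q\big)^{1/q}.$$

Write $\xi=T_0^{-1}\sum_t\xi_t$, with one term per observation. By (5) for a single observation, $\sum_fc_f\xi_{t,f}$ has $L_q$ norm at most $Aq\|c\|$. For any vector $v$, applying this to each coordinate gives
$$\mathbb E\|(K\xi_t)v\|^2\le A\sum_f\|(K\mathbb I_f)v\|^2\le Ak\ell^5\|v\|^2 .$$
Also,
$$\max_t\|K\xi_t\|\le\|\Phi_K\|\max_{t,e}\frac{|(K\xi_t)_e|}{(\Phi_K)_e},$$
and for $q=3\ell$ this has $L_q$ norm at most $Ak\ell^4$. By Markov's inequality, with high probability both kernels of a given admissible pair satisfy
$$\|K^\pm\xi\|\le A\big(\sqrt{k\ell^6/T_0}+k\ell^5/T_0\big).$$
The layer restriction gives $|K^\pm Q|\le2H$. Consequently
$$\|K^\pm(Y-\Psi)\|\le\zeta:=A\ell^3T^{-1/3}.\tag{12}$$
We take the constant large enough that $\zeta$ also bounds the right side of (11).

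**Step 5: reweighting.** Run $R=\lceil48\log N\rceil$ rounds. In each round, let the unit vector $u>0$ satisfy $u_i^2\propto2^{b_i}$, where $b_i$ counts the earlier rounds in which $i$ was discarded. Take the kernels of (11) and a new copy of $Y$.

Choose $d\ge0$ to minimize $\bar d=\sum_iu_i^2d_i$, subject to $\operatorname{diag}(d)-(K^+-K^-)Y$ being positive semidefinite. Discard $i$ if $d_i>48\bar d$, and let $\Pi$ be the projection on the retained coordinates.

Put $\Gamma=(K^+-K^-)\Psi$. Monotonicity gives $0\le K^+\Psi-\Psi\le\Gamma$. Since $\Gamma\ge0$ and $2v_iv_j\le v_i^2u_j/u_i+v_j^2u_i/u_j$,
$$v^\top\Gamma v\le\sum_iv_i^2(\Gamma u)_i/u_i\quad\text{for all }v .$$
By (12), $d_i=(\Gamma u)_i/u_i+2\zeta$ is feasible. By (11), the minimum $\bar d$ is then at most $3\zeta$.

So the top eigenvalue of $\Pi\Gamma\Pi$ is at most $146\zeta$. This matrix is nonnegative, so its top eigenvalue is its norm. Hence
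$$\|\Pi(K^+Y-\Psi)\Pi\|\le147\zeta.\tag{13}$$

The discarded coordinates have total weight $\sum u_i^2\le1/48$ in each round. At the end, $\sum_i2^{b_i}\le N(1+1/48)^R\le e^{R/24}$, and thus $b_i\le R/16$ for every $i$.

**Step 6: pooling.** Let $\bar\psi_{ij}$ be the average of $(K^+Y)_{ij}$ over the rounds that retain both $i$ and $j$. Put $E=\bar\Psi-\Psi$. By construction, $R^{-1}\sum_r\Pi_rE\Pi_r$ is the average of the matrices in (13).

For a unit vector $v$,
$$\frac1R\sum_r\big|v^\top(E-\Pi_rE\Pi_r)v\big|\le\frac{2\|E\|}R\sum_r\|(I-\Pi_r)v\|\le2\|E\|\Big(\sum_i\frac{v_i^2b_i}{R}\Big)^{1/2}\le\frac{\|E\|}2 .$$
Thus $\|E\|\le294\zeta$. Finally, choose $\hat\Sigma\in\mathcal U$ to minimize $\|\Psi'-\bar\Psi\|$, which at most doubles the error. The Lipschitz bounds of Section A.1 give (ii). □

### A.5 Proof of Theorem 3

For an $m\times m$ matrix $V\ge0$ with $\|V\|\le1/2$, take
$$D=I,\qquad P=\begin{pmatrix}0&V&0\\V^\top&0&0\\0&0&0\end{pmatrix}.$$
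Then $\|\Omega\|_a\le3/2$ and $\|\Sigma\|_a\le2$. Since $x-\log(1+x)\le x^2$ for $x\ge-2/3$, the Kullback–Leibler divergence between samples from two such models is at most $4T\|V-V'\|_F^2$.

We index $V$ by a binary vector $z$ so that changing one coordinate gives $\|V-V'\|_F^2\le1/(8T)$. By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Chapter 2), every estimator of $z$ then errs, for some $z$, in at least a quarter of the coordinates in expectation. An estimator of $\Omega$ is converted to one of $z$ by taking the nearest hypothesis, which at most doubles the loss. Write $d(z,z')$ for the Hamming distance.

*Operator norm.* Put $\delta=aT^{-1/3}$ and $L=\lceil8T\delta^2\rceil$, so that $L\le N/4$. Let $n=\lfloor N/(4L)\rfloor$ and $m=Ln\in[N/8,N/4]$. Divide the columns into $L$ blocks of size $n$. For $z\in\{0,1\}^L$ and $j$ in block $b$, set
$$V_{ij}=(\delta/m)(2b+z_b).\tag{14}$$
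Then $\|V\|\le3\delta L\le1/2$, and changing one coordinate gives $\|V-V'\|_F^2=\delta^2/L\le1/(8T)$. All hypotheses share one support and one exact ranking. Moreover,
$$\|\Omega_z-\Omega_{z'}\|=\delta\sqrt{d(z,z')/L}\ge\delta\,d(z,z')/L .$$
The risk is therefore at least $\delta/8$.

*Ranking error, or no ranking.* Replace $2b$ by $1$ in (14). Now $\|P\|_a\le2\delta$, and the same argument works for every $0<\delta\le a$. With $\delta=a\nu$, each $\Psi$ is within $\nu$ of $I$, which is monotone for every ranking. This gives the term $a\nu$ in both norms. With $\delta=a$, it gives the constant lower bound when $C$ is withheld, since each hypothesis has some exact ranking.

*Absolute norm.* Take $m=\lceil T^{1/4}\rceil$, $\gamma=aT^{-1/2}$ and
$$V_{ij}=\gamma\,(2i+2j+z_{ij}),\qquad z\in\{0,1\}^{m\times m}.$$
Then $\|V\|\le5m^2\gamma\le1/2$, and changing one coordinate gives $\|V-V'\|_F^2=\gamma^2\le1/(8T)$. Again all hypotheses share one support and one exact ranking. Since $\|\Omega_z-\Omega_{z'}\|_a\ge\gamma\,d(z,z')/m$, the risk is at least $\gamma m/8\ge aT^{-1/4}$.

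Distances between the covariance matrices are comparable to those between their inverses, so the bounds also hold for $\Sigma$. □

### A.6 Proof of Corollary 1

The vector $\Sigma w_*$ is a multiple of $\mathbf 1$, so
$$\mathcal R(w)=(\mathbf 1^\top\Omega\mathbf 1)\,(w-w_*)^\top\Sigma(w-w_*).$$
On $\mathcal U$ this lies between $aN\|w-w_*\|^2$ and $AN\|w-w_*\|^2$. The plug-in portfolio satisfies $\sqrt N\|\hat w-w_*\|\le A\|\hat\Omega-\Omega\|$. Theorem 2 then gives the upper bound.

For the lower bounds, use (14) and its variant without a ranking. Let $w_z$ be the optimal portfolio, and let $c_z=\mathbf 1^\top\Omega_z\mathbf 1\in[N/2,N]$. At least $N/2$ coordinates of $w_z$ equal $1/c_z$, so $|c_z-c_{z'}|\le AN^{3/2}\|w_z-w_{z'}\|$. Using $\|w_{z'}\|\le A/\sqrt N$, we obtain
$$\delta\sqrt{n\,d(z,z')}\le\|(\Omega_z-\Omega_{z'})\mathbf 1\|=\|c_zw_z-c_{z'}w_{z'}\|\le AN\|w_z-w_{z'}\| .$$
Thus $N\|w_z-w_{z'}\|^2\ge a\delta^2d(z,z')/L$, and Assouad's lemma gives a risk of at least $a\delta^2$. Take $\delta=aT^{-1/3}$ when the ranking is available and $\delta=a$ when it is withheld. □
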